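# Deciding whether the Lasso sorts spikes

Claude

*Autonomous unpublished manuscript*

## A sharp threshold for undecidability, and a complete finite test away from criticality

**Abstract.** In convolutional spike sorting, the Lasso estimates the firing times of $N$ neurons whose spike shapes are known. For normalized shapes, Dragoni, Flamary, Lounici and Reynaud-Bouret proved that it recovers refractory spike trains if $2\rho+4N\epsilon<1$, where $\rho$ and $\epsilon$ bound the autocorrelations and the cross-correlations. We ask whether this sufficient condition can be replaced by an exact test on the shapes. It cannot, and their inequality marks exactly where the question stops being decidable. If $2\rho+4\kappa\le1$, every dictionary with $N\epsilon\le\kappa$ is sorted correctly. For any positive $\rho,\kappa$ with $2\rho+4\kappa>1$, no algorithm decides which of these dictionaries are sorted correctly. This holds with one electrode, exact rational shapes, and fixed values of the number of neurons and of the shape length. We also give a certification algorithm which needs no assumption on coherence or conditioning, and which stops unless the worst-case irrepresentability constant is exactly 1. When it accepts, the Lasso recovers the spikes from noisy recordings of any duration $T$, with a penalty of order $\sigma\sqrt{\log T}$.

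## 1 Introduction

An extracellular electrode records the superposed action potentials of several neurons. Spike sorting tries to tell which neuron fired and when, using the fact that each neuron has its own waveform. When these waveforms, or shapes, are known, one can fit a convolutional model with the Lasso [8, 16]. Dragoni, Flamary, Lounici and Reynaud-Bouret [6] made this feasible on long recordings with a sliding window algorithm. They also proved that the Lasso finds the true firing times, provided that each neuron has a refractory period and that the shapes are weakly correlated.

Their condition involves only the shapes, so it can be checked once for all future recordings. It is restrictive, however. The shapes in their simulations violate it widely, and they observe that the Lasso nevertheless works well. This suggests a question: *given the shapes, can one determine whether the Lasso sorts every refractory spike train correctly?*

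For one given spike train, recovery at low noise is characterized by the irrepresentable condition [9, 19, 20]; see [7] for deconvolution. The difficulty is to check this condition on trains of unbounded length. The guarantees of this kind that we know are only sufficient. Besides [6], the closest are those of Papyan, Sulam and Elad [14], which use local versions of the mutual coherence and Tropp's exact recovery condition [18].

Two kinds of negative results are known. Some recovery conditions for a finite matrix are NP-hard to verify [17], although they are decidable. Bastounis, Cucker and Hansen [1] showed that the support of a Lasso solution cannot always be computed when the input is only accessible through approximations. That obstruction disappears for exact rational input, which is our setting.

We prove that the question above is undecidable, and that it becomes so as soon as the constant in the condition of [6] is increased by any amount (Theorem 1). To our knowledge, this is the first undecidability result for support recovery with exact input. It also applies to random spike trains (Corollary 1). We then show that the difficulty is confined to one critical value of a single constant. Everywhere else, a finite computation answers the question (Theorem 2).

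The joint spectral radius behaves similarly: it can be approximated, but not compared with 1 [3]. We use the classical matrix encoding of Post's correspondence problem [2, 15]. Reading a computation from a discounted sum goes back at least to [12], and embedding one in a translation-invariant system is familiar from [4]. The work here is to obtain matrix products from the inverse of a Gram matrix, to control all spike trains that encode nothing, and to do both arbitrarily close to the threshold with one electrode.

## 2 Model & recovery criterion

### 2.1 Convolutional model

A *dictionary* $W$ consists of $N$ shapes $W_n\in\mathbb R^{E\times\ell}$, where $E$ is the number of electrodes. For $t\in\mathbb Z$, the atom $h_{n,t}$ is the shape $W_n$ placed at times $t,\dots,t+\ell-1$. The Gram kernel $G_{ij}=h_i^\top h_j$, with $i=(n,t)$ and $j=(n',t')$, is invariant under time shifts and vanishes for $|t-t'|\ge\ell$. For a finite set $S$ of indices, $H_S$ is the matrix of the corresponding atoms and $G_S=H_S^\top H_S$.

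Let $I_T$ be the set of indices with $1\le t\le T$, and let $H=H_{I_T}$. We observe $y=Ha^*+\xi$ on $T+\ell-1$ samples, so that no atom is truncated. The Lasso problem is
$$\min_{a\in\mathbb R^{I_T}}\ \|y-Ha\|_2^2+2\lambda\|a\|_1 .$$
Spike amplitudes are positive, so $a^*\ge0$. We say that the Lasso *recovers* $a^*$ if it has a unique solution, which is positive on the support of $a^*$ and zero elsewhere.

### 2.2 Assumptions on the spike trains and the shapes

Both assumptions come from [6].

**Assumption 1 (refractory period).** In the support of $a^*$, two spikes of the same neuron are at least $\ell+1$ time steps apart.

Any set of indices with this property, finite or not, is called *refractory*, or *$\ell$-refractory* when the length matters.

**Assumption 2 (correlations of level $(\rho,\kappa)$).** All atoms have unit norm. Two distinct atoms satisfy $|G_{ij}|\le\rho$ if they belong to the same neuron, and $|G_{ij}|\le\epsilon:=\kappa/N$ otherwise.

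We write $\mathcal D(\rho,\kappa)$ for the class of dictionaries satisfying Assumption 2. In this notation, the condition on the shapes in [6, Theorem 2] is $2\rho+4\kappa<1$.

**Definition.** A dictionary is *sortable* if, for every $T$ and every $a^*\ge0$ satisfying Assumption 1, there is a $\lambda>0$ for which the Lasso recovers $a^*$ for all sufficiently small $\xi$.

### 2.3 Optimality conditions and obstructions

When $G_S$ is invertible, set
$$x^S=G_S^{-1}\mathbf 1,\qquad \eta^S_j=\sum_{i\in S}G_{ji}\,x^S_i .$$
Note that $\eta_j^S=1$ for $j\in S$. An *obstruction* is a finite refractory set $S$ such that either $G_S$ is singular, or $|\eta_j^S|\ge1$ for some $j\notin S$. The worst-case irrepresentability constant is
$$\mu(W)=\sup\{|\eta_j^S| : S\text{ finite and refractory},\ j\notin S\},$$
with $\mu(W)=\infty$ if one of these $G_S$ is singular.

The next lemma is standard [9, 19]. In it, $\Pi$ is the projector onto the orthogonal complement of the range of $H_S$.

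**Lemma 1.** *Let $a^*\ge0$ have support $S$. When $G_S$ is invertible, put*
$$u=a^*_S+G_S^{-1}H_S^\top\xi-\lambda x^S,\qquad g_j=\lambda\eta^S_j+h_j^\top\Pi\xi\quad(j\in I_T\setminus S).$$

1. *If $G_S$ is invertible, $u>0$ and all $|g_j|<\lambda$, then the Lasso recovers $a^*$.*
2. *If the Lasso recovers $a^*$, then $G_S$ is invertible, all $|g_j|\le\lambda$, and no $j\in I_T\setminus S$ has both $\Pi h_j=0$ and $|\eta^S_j|\ge1$.*

*Consequently, $W$ is sortable if and only if it has no obstruction.*

The proof is recalled in Section 5.1.

## 3 Growing window certification algorithm

An obstruction, if there is one, can be found by enumeration. To certify that there is none, we need to bound the influence of the spikes lying outside a finite window. The following algorithm does both. Its input is any rational dictionary, rescaled by a common factor so that all atoms have norm at most 1. This rescaling changes neither $\mu$ nor the obstructions.

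> **Algorithm 1.** Set $\Lambda=0$. For $L=1,2,\dots$:
>
> 1. List the nonempty refractory sets $S$ with times in $[-L,L]$. Let $\mu_L$ be the largest value of $|\eta^S_j|$ over these sets and over $j=(n,0)\notin S$, with $\mu_L=\infty$ if some $G_S$ is singular.
> 2. If $\mu_L\ge1$, **reject**.
> 3. If $\Lambda=0$ and $G_S\succ 4N\ell^2L^{-2}I$ for all listed sets, set $\Lambda=N\ell^2L^{-2}$.
> 4. If $\Lambda>0$ and $\mu_L+e_L<1$, **accept**, where
> $$e_L=2\sum_{k\ge\lfloor L/\ell\rfloor}(k+2)\Big(1-\frac{\Lambda}{2N}\Big)^k .$$

The series has a rational closed form, so every step uses exact rational arithmetic. Step 3 certifies a lower eigenvalue bound for spike trains of all lengths. Step 4 turns it into the bound $\mu\le\mu_L+e_L$. The enumeration is exponential in $L$, and we make no claim of efficiency.

## 4 Mathematical results

### 4.1 The frontier of decidability

**Theorem 1.** *Let $\rho,\kappa>0$ be rational.*

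1. *If $2\rho+4\kappa\le1$, every $W\in\mathcal D(\rho,\kappa)$ has $\mu(W)<1$ and is sortable.*
2. *If $2\rho+4\kappa>1$, there are integers $N$ and $\ell$ such that no algorithm decides whether a given rational dictionary in $\mathcal D(\rho,\kappa)$, with one electrode and $N$ shapes of length $\ell$, is sortable.*

Part 1 is essentially the guarantee of [6], and part 2 is our main result. See Section 5.2 for the proof.

The dictionaries in part 2 are well conditioned: every refractory $G_S$ has its spectrum in $[1/2,3/2]$. The difficulty comes from long chains of overlapping spikes. Indeed, the theorem implies that the duration of the shortest obstruction, when one exists, is not bounded by any computable function of the dictionary.

### 4.2 Random spike trains

Sortability is a worst-case notion, but it also governs the usual Bernoulli model with dead time. In this model, each neuron proposes a spike at each time independently with a fixed probability $p\in(0,1)$. A proposal is kept, with amplitude 1, unless that neuron has a kept spike in the preceding $\ell$ steps. The noise is independent of the spikes and has i.i.d. $\mathcal N(0,\sigma_T^2)$ entries. Let $q_T$ be the probability that the Lasso recovers $a^*$ for at least one $\lambda>0$.

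**Corollary 1.** *If $W$ is sortable, then $q_T\to1$ for some positive sequence $(\sigma_T)$. Otherwise, $q_T\to0$ exponentially fast for every positive sequence $(\sigma_T)$. On the class of Theorem 1, part 2, it is undecidable which case holds.*

The proof is in Section 5.3.

### 4.3 Guarantees for the algorithm

**Theorem 2.** *Let $W$ be any rational dictionary with atoms of norm at most 1.*

1. *Algorithm 1 rejects if and only if $W$ is not sortable, and accepts if and only if $\mu(W)<1$. In particular, it stops whenever $\mu(W)\ne1$.*
2. *If $\mu(W)<1$, there is a constant $K$, depending only on $W$, with the following property. Let $T\ge1$, $\alpha\in(0,1)$, let $a^*\ge0$ satisfy Assumption 1, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. The Lasso recovers $a^*$ with probability at least $1-\alpha$ as soon as*
$$\lambda>\frac{\sigma\sqrt{2\log(2NT/\alpha)}}{1-\mu(W)}\qquad\text{and}\qquad\min_{a_i^*>0}a_i^*>K\lambda .$$

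See Section 5.4 for the proof. The main point is that $\mu(W)<1$ by itself forces a uniform lower bound on the eigenvalues of all refractory Gram matrices, so that no separate conditioning hypothesis is needed. Once this bound is known, we use classical tools: the decay of inverses of band matrices [5], and spectral bounds from local patches, in the spirit of [10].

By Theorem 1, the exception at $\mu(W)=1$ cannot be removed, by this or any other algorithm.

## 5 Proofs

We often use the following fact: an atom overlaps at most two spikes of each neuron in a refractory set.

### 5.1 Proof of Lemma 1

Suppose that $G_S$ is invertible. By the optimality conditions, a vector that is positive on $S$ and zero elsewhere is a solution exactly when it equals $u$ on $S$ and all $|g_j|\le\lambda$. All solutions have the same residual. Strict inequalities therefore force every solution to be supported in $S$, and uniqueness follows. This proves part 1.

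Suppose now that the Lasso recovers $a^*$, with solution $\hat a$. If $H_Sv=0$ with $v\ne0$, the objective is affine along $\hat a+tv$ for small $|t|$. It is then constant, which contradicts uniqueness. So $G_S$ is invertible and $|g_j|\le\lambda$.

If $\Pi h_j=0$, then $|\eta_j^S|\le1$, and $h_j=H_Sv$ with $\mathbf 1^\top v=\eta_j^S$. If $|\eta^S_j|$ were equal to 1, the vector $\hat a+t\eta_j^S(e_j-v)$ would have the same fit and the same $\ell_1$ norm as $\hat a$ for small $t>0$. This proves part 2.

If there is no obstruction, part 1 applies with $\lambda$ small and then $\xi$ small. Conversely, translate an obstruction, together with its index $j$, into some $I_T$. By part 2, recovery fails for every $\lambda$ if $G_S$ is singular, if $\Pi h_j=0$, or if
$$\eta_j^S\,h_j^\top\Pi\xi>0. \tag{1}$$
When $\Pi h_j\neq0$, condition (1) holds for arbitrarily small $\xi$. ∎

### 5.2 Proof of Theorem 1

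For part 1, let $b=2(N-1)\epsilon<2\kappa<1$. For a finite refractory $S$, the rows of $G_S-I$ have $\ell_1$ norm at most $b$. Hence $G_S$ is invertible, $\|x^S\|_\infty\le1/(1-b)$, and
$$\mu(W)\le\frac{2\rho+b}{1-b}<\frac{2\rho+2\kappa}{1-2\kappa}\le1 .$$

For part 2, we reduce from Post's correspondence problem with five pairs.

**Theorem (Neary [13]).** *No algorithm decides, given five pairs of words $(u_d,v_d)_{0\le d\le4}$ over a two-letter alphabet, whether some nonempty sequence $d_1,\dots,d_k$ satisfies $u_{d_1}\cdots u_{d_k}=v_{d_1}\cdots v_{d_k}$.*

Such a sequence is called a *solution*. We will build a dictionary that is sortable exactly when there is no solution.

The dictionary has two populations of neurons. A large *background* population can bring the value of $\eta$ at one atom arbitrarily close to $1-\theta$, for a small $\theta$. A *coding* population of fixed size can contribute more than $\theta$ exactly when a solution exists. We first design the Gram kernel (Steps 1 to 5) and then realize it by shapes (Steps 6 and 7).

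#### Step 1. Constants

Nothing in this step depends on the instance. By decreasing $\kappa$ and $\rho$, we may assume $\kappa\le1/4$ and $\rho<1/2$, still with $2\rho+4\kappa>1$. Then $b_0:=1/2-\rho$ lies in $(0,2\kappa)$.

Let $D=158$. Choose $M\ge31$ so large that, with $N=M+2D$,
$$\frac{b_0}{2(M-1)}\le\frac\kappa N=\epsilon .$$
Put $P=4M+2$ and $\ell_0=P-1$.

Let $c=(3,4,1,\dots,1)^\top\in\mathbb R^D$, so that $c^\top\mathbf 1=163$ and $\|c\|^2=181$. For $0<a<1/362$, the vector
$$X_a=\mathbf 1+\frac{326\,a}{1-362\,a}\,c\qquad\text{solves}\qquad X_a=\mathbf 1+2a\,cc^\top X_a. \tag{2}$$
Set
$$\beta=10^{-5}\min(\epsilon,b_0),\qquad\theta=\beta\,c^\top X_\beta=\frac{163\beta}{1-362\beta},\qquad b=\frac{2b_0-\theta}{2-\theta},\qquad\epsilon_0=\frac b{2(M-1)} .$$
Then $0<b<b_0$, $\epsilon_0\le\epsilon$, and
$$\frac{2\rho+b}{1-b}=1-\theta. \tag{3}$$

For $\delta\in(0,\beta/4)$, write $\beta_\pm=\beta\pm2\delta$ and $X_\pm=X_{\beta_\pm}$. By continuity, we can fix a rational $\delta$ such that
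$$\|X_+-X_-\|_\infty\le\beta^2/4,\qquad(1+\delta)\beta\,c^\top X_+\le\theta+\beta^3/16. \tag{4}$$
Finally, put $s=1/(1+\delta^2)$, $\nu=\min(\beta^3/16,\epsilon_0,\rho)$ and $\zeta=\nu/(8N)$.

#### Step 2. Matrices attached to an instance

Take the alphabet to be $\{1,2\}$ and read words as integers in base 3. This reading is injective. For a word $w=d_1\cdots d_k$ over $\{0,\dots,4\}$, let $Y$ and $Z$ be the values of $u_{d_1}\cdots u_{d_k}$ and $v_{d_1}\cdots v_{d_k}$, and let
$$m(w)=(1,Y,Z,Y^2,YZ,Z^2).$$
Appending a letter acts affinely on $(Y,Z)$. Hence $m(wd)=m(w)L_d$ for integer matrices $L_d$. There is also a fixed integer column vector $z$ with $m(w)z=1-2(Y-Z)^2$.

We add an end letter 5. With blocks of sizes $1,6,1$, define
$$A_d=\gamma_0\begin{pmatrix}0&m(d)&0\\0&L_d&0\\0&0&0\end{pmatrix}\quad(d\le4),\qquad A_5=\gamma_0\begin{pmatrix}0&0&0\\0&0&z\\0&0&0\end{pmatrix},$$
where the rational $\gamma_0>0$ is so small that all operator norms $\|A_d\|$ are at most $\delta$. Note that $A_de_1=0$.

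For a word $w=d_1\cdots d_k$ over $\{0,\dots,5\}$, let $f(w)=e_1^\top A_{d_1}\cdots A_{d_k}e_8$. Then $f(w)=0$ unless $w=w'5$, where $w'$ is nonempty and does not contain 5. In that case, $f(w)>0$ if $w'$ is a solution, and $f(w)<0$ otherwise.

A rational positive semidefinite $8\times8$ matrix is a nonnegative rational combination of eight matrices $vv^\top$ with $v$ rational. Moreover, each nonnegative rational is a sum of four rational squares. We can therefore compute $C_d\in\mathbb Q^{8\times32}$ such that
$$C_dC_d^\top=s(\delta^2I-A_dA_d^\top),\qquad\text{that is,}\qquad I-C_dC_d^\top=s(I+A_dA_d^\top). \tag{5}$$
In particular, $\|C_d\|\le\delta$.

Next we define $U\in\mathbb Q^{D\times8}$ and $V\in\mathbb Q^{D\times32}$. The last column of $U$ is $(4,-3,0,\dots,0)^\top/5$. The other 39 columns are copies of $(1,1,-1,-1)^\top/2$ placed on disjoint quadruples of the last 156 coordinates. These 40 columns are orthonormal and orthogonal to $c$, and
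$$U^\top\mathbf 1=e_8/5,\qquad V^\top\mathbf 1=0 .$$
Set
$$K_d=\beta cc^\top+sUA_dU^\top+UC_dV^\top,\qquad r=\beta(c+\delta Ue_1).$$
Since all $c_i\ge1$, we have
$$\beta_-c_ic_j\le K_d(i,j)\le\beta_+c_ic_j,\qquad\beta/2\le r_i\le(1+\delta)\beta c_i. \tag{6}$$

#### Step 3. The Gram kernel

The background neurons are labelled $0,\dots,M-1$. The coding neurons are labelled $(g,i)$, with group $g\in\{0,1\}$ and $1\le i\le D$. Letters will be encoded by the even delays
$$\tau_0(d)=2M+2+2d,\qquad\tau_1(d)=2M+2+12d\qquad(0\le d\le5).$$
The 36 sums $\tau_0(d)+\tau_1(d')$ are distinct and lie in $[P+2,P+72]$.

We put $G^\circ=I-B+R$, where $B$ and $R$ are symmetric, nonnegative and shift-invariant. Up to symmetry, their nonzero entries are the following.

| Kernel | Pair of indices | Condition | Value |
|---|---|---|---|
| $B$ | background $(i,t)$, $(j,t')$ | $i\ne j$, $\lvert t'-t\rvert<P$, $t'-t\equiv2(j-i)\pmod P$ | $\epsilon_0$ |
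| $B$ | coding $(g,i,t)$, $(1-g,j,t')$ | $t'=t+\tau_g(d)$ | $K_d(i,j)$ |
| $R$ | background $(0,t)$, $(j,t')$ | $\lvert t'-t\rvert<P$, $t'-t\equiv P/2+2j\pmod P$ | $\rho$ if $j=0$, else $\epsilon_0$ |
| $R$ | background $(0,t)$, coding $(0,i,t')$ | $t'=t$ | $r_i$ |

All these lags are smaller than $\ell_0$ in absolute value, and $G^\circ$ obeys the bounds of Assumption 2. The rows of $B$ sum to $b$ on the background population. On the coding population, they sum to at most $12\cdot4\cdot163\,\beta_+\le b_0$. So all row sums of $B$ are below $1/2$.

For any $\ell_0$-refractory set $S$, finite or not, we can thus define
$$\bar x=\bar x^S=\sum_{k\ge0}B_S^k\mathbf 1,$$
extended by zero outside $S$. This is the unique bounded solution of $\bar x=\mathbf 1+B_S\bar x$, and $1\le\bar x<2$ on $S$. We will use the comparison principle: a bounded vector $v$ with $v\le B_Sv$ is nonpositive.

Let $o$ be the index of background neuron 0 at time 0. We write
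$$F(S)=(R\bar x^S)_o=F_{\rm bg}(S)+F_{\rm cod}(S),$$
separating the contributions of the two populations.

#### Step 4. Spike trains that encode a word

A *volley* is the set of all $D$ spikes of one group at one time. Given a sequence of letters $(w_k)_{k\in\mathbb Z}$, its *chain* is the union of the volleys of group $k\bmod2$ at times $t_k$, where $t_0=0$ and $t_{k+1}=t_k+\tau_{k\bmod2}(w_k)$. Chains are $\ell_0$-refractory.

Call two spikes *neighbours* if their entry in $B$ is nonzero. In a refractory set, a coding spike has at most one later neighbour and one earlier neighbour from each neuron of the other group, because the possible delays differ by at most $60\le\ell_0$. In a chain, the neighbours of a volley are therefore exactly the two adjacent volleys.

**Lemma 2.** *For the chain of $(w_k)$,*
$$F_{\rm cod}=\theta+\frac{\beta\delta}{5s}\sum_{n\ge1}f(w_0\cdots w_{n-1}).$$

*Proof.* Let $x_k\in\mathbb R^D$ be the restriction of $\bar x$ to the $k$-th volley. Then
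$$x_k=\mathbf 1+K_{w_k}x_{k+1}+K_{w_{k-1}}^\top x_{k-1}.$$
Multiplying by $c^\top$ gives $c^\top x_k=163+181\beta\,(c^\top x_{k+1}+c^\top x_{k-1})$. The only bounded solution is constant, so $\beta c^\top x_0=\theta$.

Let $p_k=U^\top x_k$. Multiplying by $V^\top$ gives $V^\top x_{k+1}=C_{w_k}^\top p_k$. Multiplying by $U^\top$ then gives
$$p_k=e_8/5+sA_{w_k}p_{k+1}+C_{w_k}C_{w_k}^\top p_k+sA_{w_{k-1}}^\top p_{k-1}.$$
By (5), this second-order recursion factorizes. With $\tilde p_k=p_k-A_{w_{k-1}}^\top p_{k-1}$, it reads
$$\tilde p_k-A_{w_k}\tilde p_{k+1}=e_8/(5s).$$
The sequence $(\tilde p_k)$ is bounded and $\|A_d\|<1$, so
$$\tilde p_0=\frac1{5s}\sum_{n\ge0}A_{w_0}\cdots A_{w_{n-1}}e_8 .$$
Finally, $e_1^\top p_0=e_1^\top\tilde p_0$ because $A_de_1=0$, and $F_{\rm cod}=r^\top x_0=\theta+\beta\delta\,e_1^\top p_0$. ∎

#### Step 5. Arbitrary spike trains

We now show that missing or desynchronized spikes cannot produce a larger value.

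**Lemma 3.** *Suppose that the instance has no solution, and let $S$ be finite and $\ell_0$-refractory. Then $F(S)<1$. If some neuron has no spike in $[0,\ell_0]$, or no spike in $[-\ell_0,0]$, then $F(S)\le1-\nu$.*

*Proof.* **Background population.** Here $\bar x\le1/(1-b)$. Equality at one spike would force all its possible neighbours to be present, with equality again. This is impossible for a finite set. The total weight given by the row $R_{o,\cdot}$ to this population is $2\rho+b$, so (3) gives $F_{\rm bg}<1-\theta$.

Each background neuron has one index of positive weight in $[0,\ell_0]$ and one in $[-\ell_0,0]$. If one of these is absent from $S$, then $F_{\rm bg}\le1-\theta-\nu$.

**Coding population: the cost of a defect.** Call a coding spike *complete* if it has $2D$ neighbours in $S$, which is the largest possible number. By (2), (6) and comparison, the deficit
$$\Delta(g,i,t)=X_+(i)-\bar x(g,i,t)$$
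is nonnegative on the coding spikes of $S$. Subtracting the equations for $X_+$ and $\bar x$ gives $\Delta\ge B_S\Delta$, and also $\Delta\ge\beta_+$ at an incomplete spike. Hence
$$\Delta\ge\beta^2/4\quad\text{at any spike that is incomplete or has an incomplete neighbour.} \tag{7}$$
In a chain, all spikes are complete, and comparison gives $\bar x\ge X_-$ on each volley.

Call a volley of $S$ *regular* if its later neighbours in $S$ form a volley and so do its earlier neighbours. We claim that a volley is regular as soon as one of its spikes $(g,i,t)$ is complete and has only complete neighbours.

Indeed, the later neighbours of this spike occur at times $t+\tau_g(d_j)$, for $1\le j\le D$. Each of them has a later neighbour from neuron $(g,1)$, at a time $t+\tau_g(d_j)+\tau_{1-g}(d_j')$. These times differ by at most $70\le\ell_0$, so they coincide by the refractory property. The 36 sums of delays are distinct, so all $d_j$ are equal. Thus a full volley follows, and it supplies all the later neighbours that a spike of the given volley can have. The argument for earlier neighbours is the same.

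By this claim, (7) and (4),
$$\bar x\le X_+-(\beta^2/4)\mathbf 1\le X_-\quad\text{on every irregular volley of }S. \tag{8}$$

**Coding population: comparison with a chain.** Let $\mathcal V_0$ be the volley of group 0 at time 0. Suppose first that $\mathcal V_0$ is not contained in $S$, or is irregular. Then (4), (6) and (8) give
$$F_{\rm cod}\le r^\top X_+-\beta^3/8\le\theta-\nu .$$
This case applies whenever a coding neuron has no spike in $[0,\ell_0]$ or no spike in $[-\ell_0,0]$.

Suppose now that $\mathcal V_0$ is a regular volley of $S$. Follow the successive volleys in both directions, up to and including the first irregular one on each side. Let $J$ be the union of these volleys. Extend $J$ arbitrarily to a chain $S'$, and put $v=\bar x^S-\bar x^{S'}$ on $J$.

On the two end volleys, $v\le0$ by (8). On the others, $S$ and $S'$ provide the same neighbours, all of them in $J$, so $v=B_Jv$ there. The row sums of $B$ are below $1/2$, so $v$ cannot have a positive maximum. Hence $v\le0$. Since $r>0$ and $f\le0$, Lemma 2 gives
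$$F_{\rm cod}(S)\le F_{\rm cod}(S')\le\theta .$$
Adding the bounds for the two populations proves both statements. ∎

#### Step 6. Realization on one electrode

**Lemma 4.** *Fix $N$, $\ell_0$, positive rational weights $\pi_n$, and rationals $\omega,\zeta\in(0,1)$. Write $\pi_i=\pi_n$ for $i=(n,t)$. There is an integer $Q$ with the following property. Let $G^\circ$ be a rational, symmetric, shift-invariant kernel with unit diagonal, which vanishes for $|t-t'|\ge\ell_0$ and satisfies*
$$\sum_{j\ne i}|G^\circ_{ij}|\,\pi_j\le(1-\omega)\pi_i\quad\text{for all }i. \tag{9}$$
*Then one can compute $N$ rational one-electrode shapes of length $Q\ell_0$ whose Gram kernel satisfies*
$$G_{(n,0),(n',Qt)}=G^\circ_{(n,0),(n',t)},\qquad 0\le G_{(n,0),(n',t)}\le\zeta\ \text{ when }Q\nmid t .$$

*Proof.* We first use many electrodes and then multiplex them into one.

Fix a rational $\gamma>0$ with $2\gamma^2\ell_0\le\zeta$ and $\gamma^2\ell_0^2\sum_n\pi_n\le\omega\min_n\pi_n$. The kernel
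$$\tilde G_{(n,t),(n',t')}=G^\circ_{(n,t),(n',t')}-\gamma^2(\ell_0-|t-t'|)_+$$
satisfies $\sum_{j\ne i}|\tilde G_{ij}|\pi_j\le\tilde G_{ii}\pi_i$.

Consider each unordered pair of distinct indices $\{(n,0),(n',\tau)\}$ with $0\le\tau<\ell_0$, and let $g$ be its entry in $\tilde G$. Write $|g|/(\pi_n\pi_{n'})=a_1^2+\dots+a_4^2$ with rational $a_k$, and create four electrodes. On the $k$-th one, shape $n$ has the value $a_k\pi_{n'}$ at position $\tau$, and shape $n'$ has the value $\operatorname{sign}(g)a_k\pi_n$ at position 0. All other values on these electrodes are zero.

This produces the required entry $g$. It adds $|g|\pi_{n'}/\pi_n$ to the energy of shape $n$ and $|g|\pi_n/\pi_{n'}$ to that of shape $n'$. When $n=n'$, these two terms correspond to the two lags $\pm\tau$. By the inequality above, the total energy of each shape is at most its diagonal entry in $\tilde G$. Four more electrodes per neuron supply the difference.

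We obtain rational shapes $\tilde W_n(e,t)$, $0\le t<\ell_0$, with Gram kernel $\tilde G$ and entries bounded by 1. After padding with zeros, the number of electrodes is $E_0=4N^2\ell_0+4N$.

Let $\chi=\gamma^2/(6\ell_0(E_0+1)^2)$, and choose an integer $k$ with $4k^2\ge1/\chi$. Let $Q$ be a perfect square divisible by 3, so large that $2k/\sqrt Q\le\chi$ and that the positions
$$Q/3+2^i,\qquad1\le i\le4k^2E_0,$$
are all below $2Q/3$. Split these positions into $E_0$ sets of size $4k^2$. For $1\le e\le E_0$, let $\varphi_e\in\mathbb Q^{\{0,\dots,Q-1\}}$ be supported on the $e$-th set, with values $\pm1/(2k)$, half of each sign. Let $\varphi_0$ be the constant vector $Q^{-1/2}$.

These vectors are orthonormal. At any nonzero shift, the correlation of $\varphi_e$ and $\varphi_{e'}$ is at most $\chi$ in absolute value, unless $e=e'=0$. For $e,e'\ge1$, this holds because nonzero differences of powers of two are distinct. When exactly one index is zero, it follows from $\|\varphi_e\|_1=2k$ for $e\geq 1$.

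Define the one-electrode shapes by
$$W_n(Qt+u)=\gamma\varphi_0(u)+\sum_{e=1}^{E_0}\tilde W_n(e,t)\varphi_e(u),\qquad0\le t<\ell_0,\quad0\le u<Q.$$
At lags divisible by $Q$, orthonormality gives $G^\circ$.

At any other lag $\tau$, the two shapes overlap on $(Q\ell_0-|\tau|)_+$ samples. Their constant parts contribute $\gamma^2(Q\ell_0-|\tau|)_+/Q\le\gamma^2\ell_0$. The remaining terms have a sum of absolute value at most $2\ell_0(E_0+1)^2\chi=\gamma^2/3$. If the overlap has at most $Q/3$ samples, these terms vanish, because the $\varphi_e$ with $e\ge1$ live in the middle third of each block. Otherwise the constant parts contribute at least $\gamma^2/3$. In both cases, the correlation lies in $[0,\zeta]$. ∎

#### Step 7. End of the reduction

Give weight $\pi=2$ to background neuron 0 and weight 1 to all other neurons. For the kernel of Step 3, the left side of (9) is at most
$$4\rho+2b+\sum_ir_i\le4\rho+3b_0=2-b_0$$
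for neuron 0, and at most $b_0+6\epsilon\le3/4$ for the others. So (9) holds with $\omega=b_0/2$.

Lemma 4 yields a rational one-electrode dictionary $W$ with $\ell=Q\ell_0$. Neither $N$ nor $\ell$ depends on the instance, and $W\in\mathcal D(\rho,\kappa)$ because $\zeta\le\min(\rho,\epsilon)$. Its Gram kernel has the form
$$G=I-B'+R'.$$
Here $B'$ is $B$ with all lags multiplied by $Q$. The kernel $R'$ is $R$ dilated in the same way, plus entries in $[0,\zeta]$ at lags not divisible by $Q$. By diagonal dominance, every finite refractory $G_S$ has its spectrum in $[1/2,3/2]$.

**Suppose that the instance has a solution $w$.** Let $S$ be the union of a chain whose letters $w_0w_1\cdots$ begin with $w5$, and of all the background spikes $(j,P/2+2j+kP)$, $k\in\mathbb Z$. This set is $\ell_0$-refractory. On its background part, $\bar x=1/(1-b)$, so $F_{\rm bg}(S)=1-\theta$. By Lemma 2, $F(S)>1$. By monotone convergence, $F(S_1)>1$ for some finite $S_1\subset S$.

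In $S_1$, background spikes have odd times and coding spikes have even times. It follows that $R$ vanishes on $S_1\times S_1$, that $o\notin S_1$, and that $o$ has no neighbour in $S_1$.

Multiply all times of $S_1$ by $Q$. The resulting set is $\ell$-refractory and has Gram matrix $I-B_{S_1}$. Its value of $\eta$ at $o$ is $F(S_1)>1$. Hence $W$ is not sortable.

**Suppose that the instance has no solution.** Let $S$ be finite and $\ell$-refractory, and let $\bar x=(I-B'_S)^{-1}\mathbf 1$, extended by zero. We claim that for every index $j$, in $S$ or not,
$$(B'\bar x)_j<1\qquad\text{and}\qquad(R'\bar x)_j<1. \tag{10}$$
The first inequality holds because $\bar x<2$ and the row sums of $B'$ are below $1/2$.

For the second, translate time so that $j$ is at time 0. The set $S_0=\{(n,t):(n,Qt)\in S\}$ is $\ell_0$-refractory. The kernel $B'$ only connects times that are congruent modulo $Q$, so $\bar x(n,Qt)=\bar x^{S_0}(n,t)$. The spikes at times not divisible by $Q$ contribute at most $2N\cdot2\zeta=\nu/2$ to $(R'\bar x)_j$. There are three cases.

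* If $j\ne o$, then $(R'\bar x)_j\le4\epsilon+\nu/2<1$.
* If $j=o$ and all spikes of $S$ in $(-\ell,\ell)$ have times divisible by $Q$, then $(R'\bar x)_o=F(S_0)<1$ by Lemma 3.
* Otherwise $j=o$, and some neuron fires in $(-\ell,\ell)$ at a time not divisible by $Q$. By the refractory property, this neuron has no spike of $S_0$ in one of the intervals $[0,\ell_0]$ and $[-\ell_0,0]$. Lemma 3 gives $(R'\bar x)_o\le1-\nu+\nu/2<1$.

This proves (10). The affine map $x\mapsto\mathbf 1+B'_Sx-R'_Sx$ therefore sends the box $\{0\le x\le\bar x\}$ into itself. By Brouwer's theorem, its unique fixed point $x^S$ lies in this box. For $j\notin S$, we conclude that
$$-1<-(B'\bar x)_j\le\eta_j^S\le(R'\bar x)_j<1 .$$
There is no obstruction, so $W$ is sortable.

The dictionary is computable from the instance, and Neary's theorem completes the proof. ∎

### 5.3 Proof of Corollary 1

Suppose that $W$ is sortable. For each $T$ there are finitely many binary refractory trains, so we can choose $\sigma_T>0$ with $q_T\ge1-1/T$.

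Otherwise, take an obstruction which, together with its index $j$ if it has one, occupies $L$ time steps. Cut the recording into $\lfloor T/(L+4\ell)\rfloor$ disjoint blocks of length $L+4\ell$. In each block, with a fixed probability $q>0$, the proposals form exactly a copy of the obstruction, with $2\ell$ silent steps on each side.

On this event, all proposals in the block are kept. Their atoms, and the corresponding copy of $h_j$, are supported in the block and orthogonal to all other active atoms. So $\eta_j$ and $\Pi h_j$, when defined, are those of the isolated obstruction. By Lemma 1, recovery then fails for every $\lambda$, either surely or on the event (1). That event has probability $1/2$ and depends only on the noise in the block.

The blocks are independent, so
$$q_T\le(1-q/2)^{\lfloor T/(L+4\ell)\rfloor}.$$
The last assertion of the corollary follows from Theorem 1. ∎

### 5.4 Proof of Theorem 2

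All sets below are finite and refractory. The statement about rejection follows from Lemma 1 and shift invariance, once we know that acceptance implies $\mu<1$.

**Step 3 of the algorithm gives a global eigenvalue bound.** We use the IMS localization formula [11]. Let $\psi$ be the function $(L-|t|)_+$ on $\mathbb Z$, normalized in $\ell_2$. Before normalization, its squared norm is at least $2L^3/3$. Hence
$$\|\psi(\cdot+\tau)-\psi\|_2^2\le3\tau^2/L^2 .$$
For $v$ supported on $S$ and $k\in\mathbb Z$, put $v^{(k)}_{n,t}=\psi(t-k)v_{n,t}$. Then $\sum_k\|v^{(k)}\|^2=\|v\|^2$, and
$$v^\top Gv-\sum_kv^{(k)\top}Gv^{(k)}=\frac12\sum_{i,j}G_{ij}v_iv_j\,\|\psi(\cdot+t_i)-\psi(\cdot+t_j)\|_2^2 ,$$
where $t_i$ is the time of index $i$. The rows of $G_S$ have $\ell_1$ norm at most $2N$, so the right side is at most $3N\ell^2L^{-2}\|v\|^2$ in absolute value. Each $v^{(k)}$ is supported in a translate of $[-L,L]$. Thus, if the test in step 3 succeeds, then $\Lambda I\preceq G_S\preceq2NI$ for every $S$.

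**Acceptance implies $\mu<1$.** Once $\Lambda>0$, for $j$ at time 0 we have
$$\eta_j^S=\frac1{2N}\sum_{k\ge0}G_{j,S}\Big(I-\frac{G_S}{2N}\Big)^k\mathbf 1 .$$
The $k$-th term involves only spikes with $|t|\le(k+1)\ell$, and there are at most $N(2k+3)$ of them. Since $\|G_{j,S}\|_2\le\sqrt{2N}$, this term is at most $(k+2)(1-\Lambda/(2N))^k$ in absolute value. Restricting $S$ to $[-L,L]$ leaves the terms with $k<\lfloor L/\ell\rfloor$ unchanged. Hence
$$\mu_L\le\mu\le\mu_L+e_L .$$

**If $\mu<1$, the vectors $x^S$ are uniformly bounded.** The Schur complement formula gives, for $j\in S$,
$$x_j^S=\big(1-\eta_j^{S\setminus\{j\}}\big)(G_S^{-1})_{jj}\ \ge\ (1-\mu)(G_S^{-1})_{jj}>0. \tag{11}$$
Fix $k_0$ with $2^{k_0-1}\ge N(2k_0+1)$. Let $C$ be the maximum of $\mathbf 1^\top x^A$ over the finitely many refractory sets $A$ with times in $[-k_0\ell,k_0\ell]$.

Given $S$, translate it so that the largest entry $x_{\max}$ of $x^S$ occurs at time 0. Let $S_k$ be the part of $S$ with $|t|\le k\ell$, and let $m_k=\sum_{i\in S_k}x_i^S$. The vector $\eta^{S_k}$ equals 1 on $S_k$, is at least $-1$ elsewhere, and vanishes on $S\setminus S_{k+1}$. Using $G_Sx^S=\mathbf 1$ and $x^S>0$, we obtain for $k\le k_0$
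$$C\ge\mathbf 1^\top x^{S_k}=\sum_{i\in S}x^S_i\,\eta_i^{S_k}\ge m_k-(m_{k+1}-m_k).$$
Thus $m_{k+1}-C\ge2(m_k-C)$, and so
$$2^{k_0}(x_{\max}-C)\le m_{k_0}\le N(2k_0+1)\,x_{\max}\le2^{k_0-1}x_{\max}.$$
It follows that $x_{\max}\le K_0:=2C$. With (11), this gives
$$0<x_j^S\le K_0,\qquad(G_S^{-1})_{jj}\le\frac{K_0}{1-\mu}\qquad\text{for all }S\text{ and }j\in S. \tag{12}$$

**If $\mu<1$, the algorithm accepts.** By (12), every set listed at stage $L$ satisfies
$$\lambda_{\min}(G_S)\ge\frac1{\operatorname{tr}G_S^{-1}}\ge\frac{1-\mu}{K_0N(2L+1)} .$$
This bound is of order $1/L$, whereas the threshold in step 3 is of order $1/L^2$. The test therefore succeeds eventually. From then on $\Lambda$ is fixed, $e_L\to0$ and $\mu_L\le\mu<1$, so step 4 eventually accepts. This proves part 1.

**Recovery with noise.** Let $S$ be the support of $a^*$ and $z_\alpha=\sigma\sqrt{2\log(2NT/\alpha)}$. For $j\in I_T\setminus S$, the Gaussian variable $h_j^\top\Pi\xi$ has variance at most $\sigma^2$. For $j\in S$, the variable $(G_S^{-1}H_S^\top\xi)_j$ has variance at most $\sigma^2K_0/(1-\mu)$, by (12).

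Apply a union bound to these $NT$ variables, and recall that $z_\alpha<(1-\mu)\lambda$. With probability at least $1-\alpha$, the quantities of Lemma 1 satisfy
$$|g_j|\le\lambda\mu+z_\alpha<\lambda\quad(j\in I_T\setminus S),\qquad u_j\ge a_j^*-\lambda\big(K_0+\sqrt{K_0}\big)\quad(j\in S).$$
Lemma 1 gives part 2 with $K=K_0+\sqrt{K_0}$. ∎

## 6 Conclusion

The correlation condition of [6] is an exact boundary. On one side of the line $2\rho+4N\epsilon=1$, the Lasso sorts every refractory spike train. On the other side, however close to the line, no algorithm can always tell whether it does. Finite computations still settle every dictionary with $\mu\ne1$, and they certify recovery with noise whenever $\mu<1$, without any coherence assumption.

The shapes in our reduction are very long and are not meant to resemble action potentials. We do not know the smallest number of neurons for which the problem is undecidable. It also remains open whether Algorithm 1 can be made efficient for the shapes met in tetrode recordings.
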